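# REGRET-BASED FEEDBACK AT THE OPTIMAL RATE: SAMPLED POLICY UPDATES IN FINITE-HORIZON MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast softmax policy updates learn from *regret-based* step-level feedback. The main learning guarantee for **RegPO** is an $O(H^2/\epsilon)$ bound for continuous expected updates on one deterministic tree of depth $H$. We improve it to $O(H\log H+H/\epsilon)$ and extend it to discrete, noisy updates in every finite-horizon Markov decision process (MDP) whose mean feedback favors an optimal policy by a margin. Suppose the horizon is $T$ and that policy can reach $N$ decision states. For a fixed margin, action count and lower bound on the initial optimal-action probabilities, the last iterate is $\epsilon$-optimal in expectation after $O(T\log T+T/\epsilon)$ updates in deterministic environments and $O(N\log T/\epsilon)$ updates in stochastic ones. Matching lower bounds show that no bounded feedback improves either rate. We verify the margin for the sampled-maximum estimator, which gives a guarantee without a value oracle. We also compute the learning time on the original tree for every mixture weight: it passes from $\Theta(H\log H)$ to $H^{\Theta(H)}$ to doubly exponential.

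## 1 INTRODUCTION

Language-model agents often take many actions before receiving one reward, and post-training must decide which of those actions deserve credit. RegPO (Anonymous, 2027) does this by mixing the current-policy advantage $A^\pi$ with an estimate of the optimal advantage $A^\star$, computed from a tree of rollouts. Its main learning guarantee, Theorem 2 of that paper, concerns the *Hard-Safe tree*, where a moderate immediate reward competes with a larger reward that requires $H$ correct actions. With enough weight on a sufficiently informative estimate, the expected updates become $\epsilon$-optimal in time $O(H^2/\epsilon)$.

That guarantee covers one environment, with two actions per decision and no sampling noise. Its condition on the estimate must hold at all times, and the sampled-maximum estimator violates it whenever the search misses the rewarding leaf. It also comes with no matching lower bound.

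In this paper, we address each of these points. We prove last-iterate bounds for sampled updates in general finite-horizon MDPs (Theorem 1) and show that their dependence on horizon, state count and accuracy is optimal (Theorem 2). We then replace the assumption on the feedback by an explicit search procedure (Theorem 3). Finally, we sharpen the original bound under its own hypotheses and determine the effect of the mixture weight (Theorem 4).

At a single state, we use a Lyapunov function that Jia & Ouyang (2026) introduced for bandits. The new difficulty is that a state learns only when the earlier decisions let the agent reach it. We show that each earlier decision withholds only logarithmically many visits, and that these delays add along a trajectory. Section C discusses related work.

## 2 PRELIMINARIES

**Problem setup.** Consider a finite MDP with steps $t=0,\dots,T-1$, in which each state $\xi$ belongs to one step and has at most $K\ge2$ actions. Rewards are nonnegative and sum to at most one on every trajectory. Early termination is represented by states with a single action. Taking states to be complete interaction prefixes gives the tree model of RegPO.

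Fix a deterministic optimal policy $\pi^\star$, with action $a^\star=a^\star(\xi)$, and let $\mu(\xi)$ be the probability that it visits $\xi$. Let $\mathcal S$ be the set of states with $\mu(\xi)>0$ and at least two actions, and let $N=|\mathcal S|\ge1$. The environment is *deterministic* if its initial state and transitions are. In that case $N\le T$, however large the MDP is. The task loss is $\mathcal L(\pi)=V^\star-V^\pi$. The action-value gaps are

$$\Delta_\pi(\xi,a)=Q^\pi(\xi,a^\star)-Q^\pi(\xi,a),\qquad \Delta_\star(\xi,a)=Q^\star(\xi,a^\star)-Q^\star(\xi,a),$$

and $\Delta$ is the minimum of $\Delta_\star(\xi,a)$ over $\xi\in\mathcal S$ and $a\ne a^\star$.

**Policy updates and feedback.** The policy is $\pi_n(a\mid\xi)\propto e^{\theta_n(\xi,a)}$, with $\theta_0$ fixed. Let $\mathcal F_n$ be the information available before update $n$. Given $\mathcal F_n$, draw a trajectory from $\pi_n$. At each visited state $\xi$, the chosen action $a$ receives random feedback $Y(\xi)\in[-1,1]$. Set $g_n(\xi,\cdot)=Y(\xi)(\mathbf 1_a-\pi_n(\cdot\mid\xi))$ at visited states and zero elsewhere, and update

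$$\theta_{n+1}=\theta_n+\eta\,\mathbb E[g_n\mid\mathcal F_{n+1}].\tag{1}$$

If $\mathcal F_{n+1}$ reveals the trajectory and its feedback, this is REINFORCE with one trajectory (Williams, 1992). If it reveals only a batch from which the trajectory is chosen uniformly, it is the batch average. If it reveals nothing, it is the expected update.

Feedback may be correlated across states and may depend on the whole training history. We write $G_n(\xi,a)$ for its mean given $\mathcal F_n$ and given that the trajectory takes $a$ at $\xi$.

## 3 OPTIMAL LEARNING FROM REGRET-BASED FEEDBACK

### 3.1 From Step-Level Margins to Task Return

**Definition 1 (Margin).** *The feedback has margin $\gamma\in(0,1]$ at update $n$ if $G_n(\xi,a^\star)-G_n(\xi,a)\ge\gamma$ for all $\xi\in\mathcal S$ and $a\neq a^\star$.*

Only conditional means are constrained, and only at states that $\pi^\star$ can reach.

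**The margin of the combined advantage.** RegPO uses the feedback $\lambda A^\pi+(1-\lambda)\widehat A$, with $\lambda\in[0,1]$. Its analysis assumes that the estimated gaps satisfy

$$\widehat\Delta\ge(1-\beta)\Delta_\pi+\beta\Delta_\star\tag{2}$$

for some $\beta\in(0,1]$. Put $\alpha=(1-\lambda)\beta$, and suppose that (2) holds merely in conditional mean. Since $Q^\pi(\xi,a^\star)\ge0$ and $Q^\pi(\xi,a)\le1-\Delta_\star$, the mean feedback gap is at least

$$(1-\alpha)(\Delta_\star-1)+\alpha\Delta_\star\ \ge\ \alpha+\Delta-1.$$

Thus $\alpha>1-\Delta$ gives a margin in any MDP. For exact $A^\star$, this condition is $\lambda<\Delta$.

**Learning from sampled updates.** Define

$$\overline W=\max_{\xi\in\mathcal S}\prod_{a\ne a^\star}\Big(1+\frac8\gamma\,\frac{\pi_0(a\mid\xi)}{\pi_0(a^\star\mid\xi)}\Big).$$

If $\pi_0(a^\star\mid\xi)\ge q_0$ on $\mathcal S$, then $\overline W\le e^{8/(\gamma q_0)}$, independently of $T$ and $N$.

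**Theorem 1.** *Suppose the feedback has margin $\gamma$ at every update, almost surely. Let $0<\eta\le\gamma/(2K)$, $\kappa=\eta\gamma/2$ and $B=8\overline W/\gamma$. For every $n\ge1$:*

*(i) If the environment is deterministic and $\kappa n\ge8N\log(4T)$, then*
$$\mathbb E\mathcal L(\pi_n)\le\frac{24NB}{\kappa n}.$$

*(ii) In every environment,*
$$\mathbb E\mathcal L(\pi_n)\le\frac{N\,(4\log(4T)+20B)}{\kappa n}.$$

*(iii) In every environment,*
$$\sum_{i<n}\mathbb E\mathcal L(\pi_i)\le\frac N\kappa\big(\log(1+\kappa n)+B\big).$$

*Alternatively, suppose $a^\star$ is a most probable action of $\pi_0$ throughout $\mathcal S$, as under uniform initialization. If $\delta\in(0,1)$ and $0<\eta\le\gamma^2/(320\log(NK/\delta))$, then (i) and (ii) hold with $\kappa=\eta\gamma/4$ and $B=4K$, after adding $\delta$ to their right-hand sides.*

For fixed $K$, $\gamma$ and $q_0$, part (i) gives $O(T\log T+T/\epsilon)$ updates at a constant step size. The alternative bound is polynomial in all parameters. The proof is in Section D.

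### 3.2 Limits of Step-Level Feedback

We recall the environment of Anonymous (2027).

**Definition 2 (Hard-Safe tree).** *At the root,* Safe *ends the episode with reward $c\in(0,1)$, and* Hard *enters a chain of $H$ binary decisions. One action at each decision continues the chain, and the other ends the episode with reward zero. Completing the chain gives reward one.*

Write $p$ for the probability of Hard, $q_k$ for the probability of continuing at decision $k$, and $P=\prod_kq_k$. Initially $p=p_0$ and $q_k=q_0$, with $p_0,q_0\in(0,1)$. Here $T=N=H+1$ and $\Delta=1-c$.

**Theorem 2.** *Run (1) with $\eta\le1/2$ and arbitrary feedback in $[-1,1]$.*

*(i) In the Hard-Safe tree, for all $H$ above a constant depending only on $q_0$, and all $0<\epsilon<\min\{1-c,1/2\}$,*
$$\mathbb P\Big(\min_{i\le n}\mathcal L(\pi_i)\le\epsilon\Big)\le\frac{40\,\eta n}{H\log H+H/\epsilon}.$$

*(ii) For every $H\ge2$, every positive multiple $N$ of $H$, and $0<\epsilon\le1/4$, there is a stochastic MDP with $T=H+1$, $|\mathcal S|=N$, $K=2$ and $\Delta=1$ in which, from uniform initialization,*
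$$\mathbb P\Big(\min_{i\le n}\mathcal L(\pi_i)\le\epsilon\Big)\le\frac{32\,\eta n\epsilon}{N\log H}.$$

Both last-iterate rates in Theorem 1 are therefore optimal for fixed $K$, $\gamma$ and $q_0$, including their logarithms. On these instances, even feedback designed with full knowledge of the environment gains at most a constant factor over $A^\star$. The proof is in Section E.

### 3.3 Obtaining the Margin through Sampled Search

**Search procedure.** Consider a deterministic prefix tree with terminal rewards. At each update, draw a base trajectory from $\pi_n$, with return $R$. Start a rollout tree from this trajectory. Expand every distinct decision prefix in the tree once, by drawing $b$ independent actions from $\pi_n$ and adding the resulting children. Continue until every branch terminates.

Let $\widehat Q^{\max}(\xi,a)$ be the largest reward found below $(\xi,a)$. Along the base trajectory, apply the one-trajectory update (1) with

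$$Y(\xi)=\lambda R+(1-\lambda)\Big(\widehat Q^{\max}(\xi,a)-\max_{a'\text{ sampled}}\widehat Q^{\max}(\xi,a')\Big)\in[-1,1].\tag{3}$$

The second term is RegPO's sampled-maximum advantage, computed with repeated prefixes merged.

**Theorem 3.** *Suppose $\lambda<\Delta$ and $\epsilon\in(0,1)$. Set*
$$\gamma=\frac{\Delta-\lambda}2,\qquad m=\Big\lceil\log\frac{2T}\epsilon\Big\rceil,\qquad \eta=\frac\gamma{2mK},\qquad b\ge e\overline W\log\frac{2T}\gamma,$$
*and $B=8\overline W/\gamma$. Then $\mathbb E\mathcal L(\pi_n)\le\epsilon$ whenever*
$$n\ge\frac{32\,mKT}{\gamma^2}\max\{\log(4T),\,6B/\epsilon\}.$$

No accuracy of the estimator is assumed. In the Hard-Safe tree, one update draws at most $(b+1)(H+1)$ actions. For fixed $c,p_0,q_0$ and $\lambda<1-c$, the entire run thus needs $\widetilde O(H^2/\epsilon)$ sampled actions and observes only terminal rewards. The proof is in Section F.

### 3.4 Learning Dynamics across Mixture Weights

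We now return to the continuous-time model of Anonymous (2027). Let $z$ and $\phi_k$ be the logits of $p$ and $q_k$, and let $\rho_k=\prod_{j<k}q_j$. With each gap evaluated at the corresponding decision,

$$\dot z=p(1-p)\big[\lambda\Delta_\pi+(1-\lambda)\widehat\Delta\big],\qquad \dot\phi_k=p\rho_kq_k(1-q_k)\big[\lambda\Delta_\pi+(1-\lambda)\widehat\Delta\big].\tag{4}$$

At the root, $(\Delta_\pi,\Delta_\star)=(P-c,\,1-c)$. At decision $k$, $(\Delta_\pi,\Delta_\star)=(\prod_{j>k}q_j,\,1)$. As in that paper, the solution is assumed to exist for all times. For $0<\epsilon<1-c$, let $\tau_\epsilon$ be the first time at which $V^\pi\ge1-\epsilon$.

**Theorem 4.** *(i) If (2) holds at every decision and time, and $\alpha\ge c$, then*
$$\tau_\epsilon\le\frac{4H\max\{\log(4H),1/\epsilon\}}{\alpha p_0q_0^2}+\frac4{p_0^2(1-c)\epsilon}.$$

*(ii) If $\widehat\Delta=\Delta_\star$, then as $H\to\infty$ with $c,p_0,q_0,\lambda,\epsilon$ fixed,*
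$$\begin{aligned}
\tau_\epsilon&\sim\frac{H\log H}{1-\lambda}&&\text{if }\lambda<1-c,\\
\tau_\epsilon&=\Theta(H\log H)&&\text{if }\lambda=1-c,\\
\log\tau_\epsilon&\sim\frac{\lambda+c-1}{1-\lambda}\,H\log H&&\text{if }1-c<\lambda<1,\\
\log\tau_\epsilon&\sim\frac{c\,q_0^{-H}}{(1-q_0)^2H}&&\text{if }\lambda=1.
\end{aligned}$$

Part (i) has exactly the hypotheses of the earlier $O(H^2/\epsilon)$ bound. The last two cases of part (ii) sharpen the $e^{\Omega(H)}$ lower bounds in Propositions 10 and 12 of that paper. The transition at $\lambda=1-c=\Delta$ is the same threshold that appears in Theorem 3. The proof is in Section G.

## REPRODUCIBILITY STATEMENT

All results are theoretical. Sections D–G contain complete proofs, including proofs of the estimates adapted from earlier work.

## A DEFERRED LIMITATIONS

Our results concern tabular softmax policies without clipping, advantage normalization or KL regularization. We do not claim optimal dependence on $K$, $\gamma$ or the initialization, and $B$ can be exponential in $K$ for general initial policies. The margin requires a unique optimal action on $\mathcal S$. Section E.2 shows that ties can make learning exponentially slow.

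Theorem 3 bounds the number of updates on every deterministic tree with $\Delta>\lambda$. Its rollout trees can nevertheless be exponentially large when mistakes do not end the episode. Such a cost is unavoidable when a single rewarding leaf is hidden in a complete tree.

## B DEFERRED CONCLUSION

A margin in the mean feedback suffices for sampled softmax updates to attain the best worst-case rates available to any bounded feedback. Regret-based advantages supply this margin when $\lambda<\Delta$, and sampled search realizes it in deterministic trees. Extending these rates to policies with shared parameters remains open.

## C EXTENDED RELATED WORK

**Regret-Based and Expert-Guided Updates.** The closest work is Anonymous (2027), from which we take the combined advantage, the sampled-maximum estimator, the Hard-Safe tree and the time change used in Section G.2. That paper also identifies the threshold $\lambda=1-c$. Its other convergence guarantees are an $O(K^2H^2/\epsilon)$ bound for expected updates on one complete tree, and an $O(n^{-1/2})$ average-loss bound for projected updates with exact advantages. Sun et al. (2017) study policy gradients driven by expert action values through online learning.

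**Softmax Policy Gradient for Bandits.** Jia & Ouyang (2026) prove logarithmic bandit regret at step sizes of order $1/K$. The product potential in Lemma 2, its expansion over subsets, and the cancellation between subset sizes are theirs. We adapt their argument to obtain a multiplicative drift for all integer powers of the potential, under history-dependent feedback.

Lemma 3 adapts the argument of Lattimore (2026) that the optimal logit stays close to the largest one. The split $1-q=q(1-q)+(1-q)^2$ follows the regret decomposition of Baudry et al. (2025). Our contribution beyond these single-state analyses is Proposition 1, which yields last-iterate guarantees with optimal dependence on the horizon.

**Softmax Policy Gradient for MDPs.** The standard guarantees of Agarwal et al. (2021) and Mei et al. (2020) for unregularized softmax policy gradient use exact gradients and an initial distribution that covers every state. Theorem 1 needs neither, because it uses stronger feedback. Li et al. (2021) already exhibit learning times doubly exponential in the effective horizon, on a different MDP. The case $\lambda=1$ of Theorem 4 gives the leading asymptotics of the exponent for the Hard-Safe tree.

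**Process Rewards and Maximum Backups.** Mousavi-Hosseini & Erdogdu (2026) show that process rewards avoid an exponential barrier for linear autoregressive policies. Liu et al. (2026) obtain a bound of order $H\log(H/\epsilon)$ for a scheme that rewards correct prefixes. Asadulaev et al. (2026) obtain depth-independent escape on a chain by increasing the likelihood of a certified path. These results concern other policy classes or update rules. Our lower bounds apply to updates of the form (1).

## D THEORETICAL DETAILS AND PROOFS

We repeatedly use the maximal inequality: a nonnegative supermartingale satisfies $\mathbb P(\sup_iM_i\ge x)\le\mathbb EM_0/x$.

At a fixed $\xi\in\mathcal S$, write

$$q_n=\pi_n(a^\star\mid\xi),\qquad r_{n,a}=\frac{\pi_n(a\mid\xi)}{q_n},\qquad o_n=\sum_{a\ne a^\star}r_{n,a}=\frac{1-q_n}{q_n}.$$

Let $d_n$ be the probability that $\pi_n$ visits $\xi$. In this section, the subscripts of $q$ count updates. We drop $n$ and $\xi$ when they are fixed.

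### D.1 Drift at a Single State

**Lemma 1.** *Let $v$ be a vector indexed by the actions at $\xi$, with $\eta(\max v-\min v)\le1$. Then $M_n=\exp\langle v,\theta_n(\xi,\cdot)\rangle$ satisfies*
$$\mathbb E[M_{n+1}\mid\mathcal F_n]\le M_n\big(1+\eta d_n[\operatorname{Cov}(v,G_n)+\eta\operatorname{Var}(v)]\big),$$
*where the covariance and variance are taken under $\pi_n(\cdot\mid\xi)$.*

*Proof.* By conditional Jensen's inequality, the left side is at most $M_n\mathbb E[e^{\eta\langle v,g_n(\xi,\cdot)\rangle}\mid\mathcal F_n]$. The exponent is zero if $\xi$ is not visited. Otherwise it equals $\eta Y(v_a-\langle v,\pi\rangle)\in[-1,1]$. Apply $e^x\le1+x+x^2$ and $Y^2\le1$. □

**Lemma 2 (Product potential).** *Let $C=8/\gamma$ and $W_n=\prod_{a\ne a^\star}(1+Cr_{n,a})$. Let $m\ge1$ be an integer with $\eta\le\gamma/(2mK)$. If the margin holds at update $n$, then*
$$\mathbb E[W_{n+1}^m-1\mid\mathcal F_n]\le\Big(1-\frac{\eta\gamma}2d_nq_n(1-q_n)\Big)(W_n^m-1).$$

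*Proof.* Let $I$ contain $m$ labeled copies of each suboptimal action. For $J\subseteq I$ with $|J|=j\ge1$, let $v_a$ count the copies of $a$ in $J$, and set $v_{a^\star}=-j$. Then

$$M_J:=\prod_{a\neq a^\star}r_a^{v_a}=e^{\langle v,\theta\rangle},\qquad \max v-\min v\le mK.$$

Expanding the covariance and variance over unordered pairs of actions gives

$$\operatorname{Cov}(v,G)+\eta\operatorname{Var}(v)\le\sum_{\{a,a'\}}\pi_a\pi_{a'}\Big[(v_a-v_{a'})(G_a-G_{a'})+\frac\gamma2|v_a-v_{a'}|\Big].$$

For $a\neq a^\star$ we have $v_a-v_{a^\star}\ge j$. Hence the pairs containing $a^\star$ contribute at most $-\frac\gamma2jq(1-q)$.

In any other pair, both means lie in $[-1,1-\gamma]$. Ordering the pair so that $v_a\ge v_{a'}$, its bracket is at most $2(m-v_{a'})$. These pairs therefore contribute at most $2q(1-q)\sum_{a'\ne a^\star}(m-v_{a'})r_{a'}$. Moreover,

$$M_J\sum_{a'\ne a^\star}(m-v_{a'})r_{a'}=\sum_{i\in I\setminus J}M_{J\cup\{i\}}.$$

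Put $E_j=\sum_{|J|=j}M_J$. By Lemma 1, the conditional expected increment of $E_j$ is at most

$$\eta dq(1-q)\Big[-\frac\gamma2jE_j+2(j+1)E_{j+1}\Big].$$

Multiply by $C^j$ and sum, using $W^m-1=\sum_{j\ge1}C^jE_j$. Inside the bracket, the coefficient of $C^jE_j$ becomes $-\gamma/2$ for $j=1$. For $j\ge2$ it becomes $-j\gamma/2+2j/C=-j\gamma/4\le-\gamma/2$. □

**Lemma 3 (Drift when $a^\star$ is nearly most probable).** *Suppose the margin holds at update $n$, and $r_{n,a}\le1+\gamma/8$ for an action $a\ne a^\star$. For every real $m>0$ with $m\eta\le\gamma/32$,*
$$\mathbb E[r_{n+1,a}^m\mid\mathcal F_n]\le\Big(1-\frac{m\eta\gamma}4d_nq_n(1-q_n)\Big)r_{n,a}^m.$$

*Proof.* Let $v=\mathbf 1_a-\mathbf 1_{a^\star}$ and $D=G_{a^\star}-\langle\pi,G\rangle\in[\gamma(1-q),2]$. Then

$$\operatorname{Cov}(v,G)\le(\pi_a-q)D-\gamma\pi_a\le-\gamma q(1-q)+2(\pi_a-q)_+.$$

If $\pi_a>q$, then $q<1/2$, so $\pi_a-q\le\gamma q/8\le\gamma q(1-q)/4$. In all cases, $\operatorname{Cov}(v,G)\le-\gamma q(1-q)/2$.

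Also $\pi_a\le\min\{1-q,2q\}\le3q(1-q)$, so $\operatorname{Var}(v)\le2\pi_a+2q(1-q)\le8q(1-q)$. Apply Lemma 1 to $mv$. □

### D.2 From Single States to Trajectories

**Proposition 1.** *Let $(\pi_n)$ be an adapted sequence of policies and $\sigma$ a stopping time. Let $C\ge2$ and $0<\kappa\le1$. Suppose every $\xi\in\mathcal S$ has an adapted process $X_n$, with deterministic $X_0$, such that*
$$C(1+X_0)\le B,\qquad Co_n\le X_n\le e^{Co_n}-1,\tag{5}$$
*and, on $\{n<\sigma\}$,*
$$\mathbb E[X_{n+1}\mid\mathcal F_n]\le\big(1-\kappa d_nq_n(1-q_n)\big)X_n.\tag{6}$$
*Then the bounds (i) and (ii) of Theorem 1 hold with $\mathbb P(\sigma<\infty)$ added. If $\sigma=\infty$, bound (iii) also holds.*

*Proof.* For $n\ge\sigma$, replace $\pi_n$ by $\pi^\star$ and $X_n$ by zero. Then (5) and (6) hold at all times, and the expected loss changes by at most $\mathbb P(\sigma<\infty)$. We may therefore assume $\sigma=\infty$.

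Let $w_i(\xi)$ be the probability that $\pi_i$ reaches $\xi$ without first deviating from $\pi^\star$. Then $w_i\le\min\{d_i,\mu\}$, so (6) remains true with $w_i$ in place of $d_i$. Define

$$U_n=\sum_{i<n}w_i,\qquad\Lambda_n=\sum_{i<n}w_i(1-q_i).$$

These measure the accumulated visits and first deviations at $\xi$. By (5) and (6),

$$\mathbb E[X_{i+1}\mid\mathcal F_i]\le X_i-\kappa Cw_i(1-q_i)^2,\qquad\text{so}\qquad\kappa\,\mathbb E\sum_iw_i(1-q_i)^2\le \frac{X_0}C.\tag{7}$$

*Step 1: first deviations are logarithmic, up to a remainder of bounded mean.* Fix $n$ and $\xi$. We construct a random variable $\Gamma\ge0$ such that

$$\kappa\Lambda_n\le\log(1+\kappa n\mu)+\Gamma,\qquad\mathbb E\Gamma\le B.\tag{8}$$

Let $A_j=\sum_{i<j}w_iq_i(1-q_i)$. Since $A_{j+1}$ is $\mathcal F_j$-measurable, (6) makes $X_je^{\kappa A_j}$ a supermartingale. Its supremum $M$ satisfies

$$\mathbb E\log_+M\le\int_0^\infty X_0e^{-x}\,dx=X_0.$$

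Put $u=\kappa n\mu$, and let $\sigma'$ be the first $i$ with $X_i\le1/(1+u)$. If $j=\min\{\sigma',n\}\ge1$, then $X_{j-1}>1/(1+u)$. The increments of $\kappa A$ are at most $1/4$, so

$$\kappa A_j\le\log(1+u)+\log_+M+\tfrac14.$$

This also holds if $j=0$.

The supermartingale property of $X$ gives $\mathbb E[X_i\mathbf 1\{\sigma'\le i\}]\le1/(1+u)$. Using $w_i\le\mu$ and $1-q_i\le X_i/C$, we obtain

$$\kappa\,\mathbb E\sum_{\sigma'\le i<n}w_i(1-q_i)\le1/C.$$

Since $1-q=q(1-q)+(1-q)^2$, the first inequality in (8) holds with

$$\Gamma=\log_+M+\tfrac14+\kappa\sum_{\sigma'\le i<n}w_i(1-q_i)+\kappa\sum_{i<n}w_i(1-q_i)^2.$$

By (7), $\mathbb E\Gamma\le X_0+\frac14+(1+X_0)/C\le2(1+X_0)\le B$.

*Step 2: a frequently reached state has a small last-iterate error.* We show that for every $x>0$,

$$\mathbb E\big[(1-q_n)\mathbf 1\{U_n\ge x\}\big]\le\frac{8B}{\kappa x}.\tag{9}$$

Let $Z_i=\min\{X_i,1\}$. By (5), $o_i\ge\log(1+X_i)/C\ge Z_i\log2/C$. As $1-q_i=o_i/(1+o_i)$ and $C\ge2$, this gives

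$$Z_i/(2C)\le1-q_i\le Z_i.$$

With $\nu=\kappa/(4C)$, inequality (7) yields $\mathbb E[X_{i+1}\mid\mathcal F_i]\le X_i-\nu w_iZ_i^2$. Consequently,

$$\mathbb E\sum_iw_i\mathbf 1\{X_i>1\}\le\frac{X_0}\nu,\qquad\mathbb E[Z_{i+1}\mid\mathcal F_i]\le Z_i-\nu w_iZ_i^2\mathbf 1\{X_i\le1\}.$$

Let $u_i=\min\{U_i,x\}$ and $h_i=u_{i+1}-u_i\le w_i$. Both $u_{i+1}$ and $h_i$ are $\mathcal F_i$-measurable. Using $2y-\nu y^2\le1/\nu$,

$$\begin{aligned}\mathbb E[u_{i+1}^2Z_{i+1}-u_i^2Z_i\mid\mathcal F_i]&\le h_i\big(2u_{i+1}Z_i-\nu u_{i+1}^2Z_i^2\mathbf 1\{X_i\le1\}\big)\\&\le h_i/\nu+2xw_i\mathbf 1\{X_i>1\}.\end{aligned}$$

Summing, with $\sum_ih_i\le x$, gives $\mathbb E[u_n^2Z_n]\le x(1+2X_0)/\nu\le8Bx/\kappa$. This proves (9).

*Step 3: delays add along a trajectory.* Let $\omega=(\omega_0,\dots,\omega_{T-1})$ be a state sequence drawn from $\pi^\star$, independently of training. Write $\mathbb E_\omega$ for expectation over $\omega$ alone, and set $q_i=1$ at single-action states. Returns lie in $[0,1]$, so the loss is at most the probability of deviating from $\pi^\star$:

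$$\mathcal L(\pi_i)\le\mathbb E_\omega\Big[1-\prod_tq_i(\omega_t)\Big]=\sum_{\xi\in\mathcal S}w_i(\xi)(1-q_i(\xi)).\tag{10}$$

Summing (10) and applying (8) proves (iii).

For a state $\xi$ at step $t$ with $\mu(\xi)>0$, telescoping gives

$$1-\frac{w_i(\xi)}{\mu(\xi)}=\sum_{s<t}\mathbb E_\omega\Big[(1-q_i(\omega_s))\prod_{r<s}q_i(\omega_r)\,\Big|\,\omega_t=\xi\Big].$$

Given $\omega_s$, the past and future of $\omega$ are independent. We may thus replace the product by its conditional mean $w_i(\omega_s)/\mu(\omega_s)$. Averaging over $i<n$ gives

$$1-\frac{U_n(\xi)}{n\mu(\xi)}=\mathbb E_\omega\Big[\sum_{s<t}\frac{\Lambda_n(\omega_s)}{n\mu(\omega_s)}\,\Big|\,\omega_t=\xi\Big].\tag{11}$$

Define

$$\ell(\xi)=\frac{\log(4T)+\Gamma(\xi)}{\kappa n\mu(\xi)}\ \text{ on }\mathcal S,\qquad f(\xi)=\mathbb E_\omega\Big[\sum_{s<t}\ell(\omega_s)\,\Big|\,\omega_t=\xi\Big],$$

with $\ell=0$ outside $\mathcal S$. Since $\log(1+u)\le\log(4T)+u/(4T)$, inequality (8) gives $\Lambda_n/(n\mu)\le1/(4T)+\ell$. By (11), $f(\xi)\le1/4$ then implies $U_n(\xi)\ge n\mu(\xi)/2$. Hence (10) yields

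$$\mathcal L(\pi_n)\le\mathbb P_\omega\Big(\max_tf(\omega_t)>\tfrac14\Big)+\sum_{\xi\in\mathcal S}\mu(\xi)(1-q_n(\xi))\mathbf 1\{U_n(\xi)\ge n\mu(\xi)/2\}.\tag{12}$$

By (9), the sum has expectation at most $16NB/(\kappa n)$.

For the first term, the Markov property gives

$$f(\omega_t)\le\mathbb E_\omega\Big[\sum_{s=0}^{T-1}\ell(\omega_s)\,\Big|\,\omega_t,\dots,\omega_{T-1}\Big].$$

The right side is a nonnegative martingale as $t$ decreases. The maximal inequality bounds the first term of (12) by $4\sum_\xi\mu(\xi)\ell(\xi)$, whose expectation is at most $4N(\log(4T)+B)/(\kappa n)$. This proves (ii).

In a deterministic environment, $\mu=1$ on $\mathcal S$. If $\kappa n\ge8N\log(4T)$, then $f\le1/8+\sum_\xi\Gamma(\xi)/(\kappa n)$ along the optimal path. By Markov's inequality, the first term of (12) has expectation at most $8NB/(\kappa n)$. This proves (i). □

### D.3 Proof of Theorem 1

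For the first set of bounds, take $X_n=W_n-1$, $C=8/\gamma$ and $\sigma=\infty$. Condition (5) follows from $1+Co_n\le W_n\le e^{Co_n}$. Condition (6) is Lemma 2 with $m=1$. Apply Proposition 1.

For the alternative bounds, let $\sigma$ be the first update at which $r_{n,a}>1+\gamma/8$ for some $\xi\in\mathcal S$ and $a\ne a^\star$. Put $m=\gamma/(32\eta)\ge1$. By Lemma 3, each $r_{n,a}^m$ stopped at $\sigma$ is a supermartingale starting at a value at most one. Therefore

$$\mathbb P(\sigma<\infty)\le NK(1+\gamma/8)^{-m}\le NKe^{-m\gamma/10}\le\delta.$$

Take $X_n=2o_n$ and $C=2$. Then (5) holds with $B=4K$. Summing Lemma 3 with exponent one over the suboptimal actions gives (6) with $\kappa=\eta\gamma/4$. Apply Proposition 1 again. □

## E LOWER BOUNDS FOR BOUNDED FEEDBACK

### E.1 Proof of Theorem 2

Let $\phi_k$ be the log-odds of continuing at decision $k$, let $d_k$ be the probability of reaching it, and let $D_k$ be the increment of $\phi_k$ in one update. For a single visit, the increment is $2\eta Y(\mathbf 1\{a=a^\star\}-q_k)$. Conditional Jensen's inequality therefore gives, for every update (1),

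$$|D_k|\le2\eta\le1,\qquad\mathbb E[|D_k|\mid\mathcal F_n]\le4\eta d_kq_k(1-q_k).\tag{13}$$

The sum $\sum_kd_k(1-q_k)$ is the probability of failing inside the chain, so it is at most one. Over $n$ updates, the total variation of $\sum_k\phi_k$ thus has mean at most $4\eta n$.

Next, $|e^x-1|\le2|x|$ for $|x|\le1$, and $e^{\phi_k}q_k(1-q_k)=q_k^2\le1$. By (13), the total variation of $\sum_ke^{\phi_k}$ has mean at most $8\eta Hn$.

*(i)* A loss of at most $\epsilon<1-c$ requires $P\ge1-\epsilon$. Since $1/P=\prod_k(1+e^{-\phi_k})$, this forces $\sum_ke^{-\phi_k}\le2\epsilon\le1$. The AM–GM and Cauchy–Schwarz inequalities give

$$\sum_k\phi_k\ge H\log H,\qquad\sum_ke^{\phi_k}\ge\frac{H^2}{2\epsilon}.$$

Let $\phi_0$ be the common initial log-odds, and suppose $H\ge\max\{2,e^{2\phi_0},2e^{\phi_0}\}$. The two sums must then have increased by at least $\frac12H\log H$ and $H^2/(4\epsilon)$, respectively. By Markov's inequality, this happens within $n$ updates with probability at most

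$$\min\Big\{\frac{8\eta n}{H\log H},\frac{32\eta n}{H/\epsilon}\Big\}\le\frac{40\eta n}{H\log H+H/\epsilon}.$$

*(ii)* Let the initial state have a single action. With probability $1-4\epsilon$, it ends the episode with reward zero. Otherwise it leads to one of $N/H$ disjoint Hard chains, chosen uniformly.

The loss is $4\epsilon$ times the average failure probability of the chains. A loss of at most $\epsilon$ therefore requires $P\ge1/2$ in at least half of them. Each such chain has $\sum_ke^{-\phi_k}\le1$, and hence $\sum_k\phi_k\ge H\log H$. The log-odds start at zero, so their total variations must sum to at least $\frac12N\log H$.

By (13), this sum grows in expectation by at most $4\eta\cdot4\epsilon$ per update. Markov's inequality completes the proof. □

### E.2 Tied Optimal Actions

Consider a complete binary tree of depth $T$ whose reward is one if the last action is $0$, and zero otherwise. Here $N=T$. Run expected updates with exact $A^\star$ from the uniform policy.

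The first $T-1$ decisions receive zero feedback and remain uniform. Each final decision is therefore reached with probability $2^{1-T}$, and by (13) its log-odds grows by at most $\eta2^{1-T}$ per update. Reaching loss $1/4$ takes at least $2^{T-1}(\log 3)/\eta$ updates. Thus Theorem 1 cannot extend to ties with the same definition of $N$.

## F FEEDBACK FROM SAMPLED SEARCH

*Proof of Theorem 3.* Let $\sigma$ be the first update at which $W_n(\xi)>e\overline W$ for some $\xi\in\mathcal S$. For $n<\sigma$, the optimal action at every $\xi\in\mathcal S$ has probability at least $1/W_n(\xi)\ge1/(e\overline W)$.

Fix $n<\sigma$ and condition on $\mathcal F_n$. For the analysis, draw the $b$ search actions at every decision prefix in advance, independently of the base trajectory. Let $\mathcal E$ be the event that $a^\star$ is drawn at every $\xi\in\mathcal S$. Then

$$\zeta:=\mathbb P(\mathcal E^c\mid\mathcal F_n)\le Te^{-b/(e\overline W)}\le\gamma/2.$$

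On $\mathcal E$, the rollout tree contains the optimal leaf. At each $\xi\in\mathcal S$, the sampled-maximum advantage is then zero for $a^\star$ and at most $-\Delta$ for every other action. On $\mathcal E^c$, it lies in $[-1,0]$. In addition, $R\le1-\Delta$ whenever the base trajectory leaves the optimal path.

Since $\mathcal E$ is independent of the base trajectory, (3) gives

$$G_n(\xi,a^\star)\ge-\zeta,\qquad G_n(\xi,a)\le\lambda(1-\Delta)-(1-\lambda)(1-\zeta)\Delta\le\lambda-\Delta+\zeta$$

for $a\ne a^\star$. The margin before $\sigma$ is therefore at least $\Delta-\lambda-2\zeta\ge\gamma$.

By Lemma 2, each $W_n(\xi)^m$ stopped at $\sigma$ is a supermartingale. The maximal inequality and a union bound give $\mathbb P(\sigma<\infty)\le Te^{-m}\le\epsilon/2$.

Finally, Lemma 2 with exponent one lets us apply Proposition 1 to $X_n=W_n-1$, with $\kappa=\gamma^2/(4mK)$. The assumption on $n$ gives $\kappa n\ge\max\{8T\log(4T),48TB/\epsilon\}$. Since $N\le T$,

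$$\mathbb E\mathcal L(\pi_n)\le\frac{24TB}{\kappa n}+\frac\epsilon2\le\epsilon.\qquad\square$$

## G LEARNING TIMES IN THE HARD-SAFE TREE

### G.1 Estimated Gaps

*Proof of Theorem 4(i).* By (2), the bracket in (4) is at least $(1-\alpha)P+\alpha-c\ge0$ at the root, and at least $\alpha$ along the chain. Thus $p$ and all $q_k$ are nondecreasing.

Define $U_k(\tau)=\alpha q_0^2\int_0^\tau p\rho_k$. From (4),

$$\frac d{d\tau}\frac1{1-q_k}\ge\alpha p\rho_kq_k^2\ge\dot U_k,$$

so $1-q_k\le1/(1+U_k)$. Since $\rho_{k+1}=\rho_kq_k$ and $U_k\le U_1$,

$$U_k-U_{k+1}=\int(1-q_k)\,dU_k\le\log(1+U_1)\le\log(4H)+\frac{U_1}{4H}.$$

Once $U_1\ge4H\max\{\log(4H),1/\epsilon\}$, summing these inequalities gives $U_k\ge U_1/2$ for all $k$. Then $1-P\le2H/U_1\le\epsilon/2$. Because $U_1\ge\alpha q_0^2p_0\tau$, this occurs by the time given by the first term of the bound.

From then on, the root bracket is at least $1-c-\epsilon/2\ge(1-c)/2$. Hence $\frac d{d\tau}\frac1{1-p}\ge p_0^2(1-c)/2$. After an additional time equal to the second term, $p\ge1-\epsilon/2$, and $V^\pi\ge pP\ge1-\epsilon$. □

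### G.2 Exact Gaps

*Proof of Theorem 4(ii).* Change time to $s=\int_0^\tau p$. Put $y=z+e^z$ and $\chi=\lambda+c-1$. Equation (4) becomes

$$\frac{d\phi_k}{ds}=(1-q_k)\big[\lambda P+(1-\lambda)\rho_{k+1}\big],\qquad\frac{dy}{ds}=\lambda P-\chi,\qquad\frac{d\tau}{ds}=1+e^{-z}.\tag{14}$$

This system has a solution for all $s\ge0$, and $P$ is increasing. Let $s_\delta$ be the first $s$ with $P\ge\delta$. We first show that, for every fixed $\delta\in(0,1)$,

$$s_\delta\sim s_\ast:=\begin{cases}H\log H/(1-\lambda),&\lambda<1,\\ q_0^{-H}/\big((1-q_0)^2H\big),&\lambda=1.\end{cases}\tag{15}$$

*Lower bound for $\lambda<1$.* We have $\sum_k(1-q_k)\le\log(1/P)$ and $\sum_k\rho_{k+1}(1-q_k)\le1$. Thus, for $\delta<1/e$ and $s<s_\delta$,

$$\frac d{ds}\sum_k\phi_k\le1-\lambda+\delta\log(1/\delta).$$

At $s_\delta$, we have $\sum_ke^{-\phi_k}\le1/\delta$, so AM–GM gives $\sum_k\phi_k\ge H\log(\delta H)$. It follows that

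$$\liminf_{H\to\infty}\frac{s_\delta}{H\log H}\ge\frac1{1-\lambda+\delta\log(1/\delta)}.$$

Since $s_\delta$ is nondecreasing in $\delta$, comparison with arbitrarily small thresholds gives the lower bound in (15) for every $\delta$.

*Upper bound for $\lambda<1$.* The function $F(\phi)=e^\phi+2\phi-e^{-\phi}$ satisfies $F'(\phi_k)=1/(q_k(1-q_k))$. Now let $U_k=(1-\lambda)\int_0^s\rho_k$. By (14), $F(\phi_k)\ge F(\phi_0)+U_k$. Hence $1-q_k\le h(U_k)$, where

$$h(U)=\frac1{1+\exp F^{-1}(F(\phi_0)+U)}.$$

The function $h$ is decreasing, does not depend on $H$, and satisfies $h(U)\sim1/U$. As in Section G.1, $U_k\ge U_1-H\int_0^{U_1}h$.

At $s=xs_\ast$ with $x>1$ fixed, $U_1=xH\log H$. Therefore $U_k\ge(x-1-o(1))H\log H$ for all $k$, and $1-P\le\sum_kh(U_k)\to0$.

*The case $\lambda=1$.* All $q_k$ share one value $q$, with $dq/ds=q^{H+1}(1-q)^2$. For large $H$,

$$s_\delta=\int_{q_0}^{\delta^{1/H}}\frac{dq}{q^{H+1}(1-q)^2}.$$

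Fix $\bar q\in(q_0,1)$. The part of the integral above $\bar q$ is $O(H^2\bar q^{-H})=o(s_\ast)$. The remaining part equals $(q_0^{-H}-\bar q^{-H})/H$ times a factor between $(1-q_0)^{-2}$ and $(1-\bar q)^{-2}$. Letting $H\to\infty$ and then $\bar q\downarrow q_0$ completes the proof of (15).

*Returning to learning time.* By (15), $P(xs_\ast)$ tends to zero for $x<1$ and to one for $x>1$. Integrating (14) gives, uniformly for bounded $x$,

$$\frac{y(xs_\ast)}{s_\ast}\to-\chi\min\{x,1\}+(1-c)(x-1)_+.\tag{16}$$

The return cannot reach $1-\epsilon$ before $s_{1-\epsilon}$. It has reached that level once $p,P\ge1-\epsilon/2$.

If $\chi<0$, then $y(s)\ge y(0)+|\chi|s$. Thus $p\to1$ and $\tau/s\to1$ as $s\to\infty$, uniformly in $H$. For large $H$, the target is reached between $s_{1-\epsilon}$ and $s_{1-\epsilon/2}$. Hence $\tau_\epsilon\sim s_\ast$.

If $\chi=0$, combine $\tau_\epsilon\ge s_{1-\epsilon}$ with part (i).

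If $\chi>0$, fix $x>1$ for which the limit in (16) is positive. Both $p$ and $P$ tend to one at $xs_\ast$, so for large $H$ the target is reached by then. Also,

$$e^{-y}\le1+e^{-z}\le2+e^{1-y}.$$

Integrate the lower bound over $[s_{1-\epsilon}-1,s_{1-\epsilon}]$ and the upper bound over $[0,xs_\ast]$. By (16),

$$e^{(\chi-o(1))s_\ast}\le\tau_\epsilon\le xs_\ast\big(2+e^{1+(\chi+o(1))s_\ast}\big).$$

Therefore $\log\tau_\epsilon\sim\chi s_\ast$, which gives the last two cases. □
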